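# The range of penalties for which the graphical lasso is distributionally stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zähle proved that the law of the graphical lasso is Lipschitz in the law of the data, with a constant of order $(n/\lambda)^2$ for dimension $n$ and penalty $\lambda$. This bound suggests that stability improves as the penalty grows. We study the best constant on a Fortet–Mourier ball of contaminations, for the estimator based on the uncentered sample covariance matrix and for $\lambda\le1$. In fixed dimension, on every ball and for every sample size $N$, it has exact order $1+\theta^N\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}$, where $\theta$ is the supremum of the masses that laws in the ball give to linear hyperplanes. If $\theta<1$, the smallest stable penalty therefore has order $N^{1/3}\theta^{2N/3}$. In growing dimension, large penalties cause instability. On small balls around the standard Gaussian law, and for $N\gtrsim n^2\log n$, the constant has exact order $(1+n\lambda)^{3/2}$ unless $\lambda$ is exponentially small. On such balls, the customary penalty $a\sqrt{(\log n)/N}$ with large fixed $a$ is stable uniformly in the dimension if and only if $N\gtrsim n^2\log n$.

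## 1 Introduction

Suppose that $\xi^1,\dots,\xi^N$ are independent observations from a law $P$ on $\mathbb R^n$ with finite second moment. When the mean is taken to be zero, a standard sparse estimator of the precision matrix is the graphical lasso [1],

$$
\widetilde S_N:=\arg\min_{S\in\mathbb S^n_{++}}\big(\langle\widetilde\Sigma_N,S\rangle-\log\det S+\lambda\|S\|_1\big),\qquad \widetilde\Sigma_N:=\frac1N\sum_{i=1}^N\xi^i{\xi^i}^{\mathsf T}.
$$

Here $\lambda>0$, and $\|S\|_1$ is the sum of the absolute values of all entries. We write $\widehat S_N$ for the version based on the centered sample covariance matrix.

Chen, Xu and Zähle [2] asked how the law of this estimator reacts when $P$ is replaced by a contaminated law $Q$. They used the quantitative form of Hampel's robustness [5] developed in [4, 16]. With $\mathbb P^P:=P^{\otimes N}$, their Theorem 5.3 gives

$$
\mathsf d_{\rm K}\big(\mathbb P^P\circ\widetilde S_N^{-1},\mathbb P^Q\circ\widetilde S_N^{-1}\big)\le 2(n/\lambda)^2\,\mathsf d_2(P,Q), \tag{1}
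$$

where $\mathsf d_{\rm K}$ is the Kantorovich metric and $\mathsf d_2$ is the second order Fortet–Mourier metric. From this bound and their simulations they conclude that a larger penalty gives a more stable estimator [2, Sections 6.2 and 6.3]. Consistency, however, requires $\lambda\to0$, and then (1) diverges.

In this paper we ask which penalties are actually stable near a given model $P_0$. Let $\mathcal B(P_0,r)$ be the closed $\mathsf d_2$-ball with center $P_0$ and radius $r>0$. The best constant in (1) on this ball is the *stability modulus*

$$
K_{N,\lambda}(P_0,r):=\sup_{P\ne Q\in\mathcal B(P_0,r)}\frac{\mathsf d_{\rm K}\big(\mathbb P^P\circ\widetilde S_N^{-1},\mathbb P^Q\circ\widetilde S_N^{-1}\big)}{\mathsf d_2(P,Q)}. \tag{2}
$$

Our first result holds for every center and radius. Put

$$
\theta:=\sup\{Q(u^\perp):\ Q\in\mathcal B(P_0,r),\ \|u\|=1\}\in(0,1]. \tag{3}
$$

Theorem 5.1 shows that for all $N$ and all $\lambda\le1$, up to factors depending only on $n$, $P_0$ and $r$,

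$$
K_{N,\lambda}(P_0,r)\asymp 1+\theta^N\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}. \tag{4}
$$

If $P_0$ has a nonsingular second moment matrix and $r$ is small, then $\theta<1$. A penalty of order at least $N^{1/3}\theta^{2N/3}$ is then necessary and sufficient for stability uniformly in $N$.

Our second result tracks the dimension. Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$, $n\ge2$. Theorem 5.4 gives absolute constants $c,C>0$ such that

$$
c(1+n\lambda)^{3/2}+\Big(\frac{cr}{\sqrt n}\Big)^{N/2}\lambda^{-3/2}\le K_{N,\lambda}(\gamma,r)\le C(1+n\lambda)^{3/2}+\Big(\frac{Cr}{\sqrt n}\Big)^{N/2}\lambda^{-3/2} \tag{5}
$$

whenever $N\ge Cn^2\log n$, $e^{-N/n}\le r\le c$ and $\lambda\le1$. In order of magnitude, the modulus first falls with $\lambda$, then stays constant over an exponentially long range, and *rises* beyond $\lambda\asymp1/n$. This happens although the true graph is empty and the true covariance matrix is the identity. A weaker version of the rising lower bound holds even for $N\ll n$, provided $\lambda\ge C\sqrt{(\log n)/N}$ (Theorem 5.2).

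The closest earlier result is (1). The factor $(n/\lambda)^2$ also appears in a recent leave-one-out bound in entrywise norms [10, Lemma D.1]. The breakdown point and the influence function of the graphical lasso are studied in [13] and [9]. The influence function describes the population functional, which shows neither of the two effects in (5); see Remark 5.1.

Star graphs and latent factors are known obstacles to support recovery [6, 14]. Our example for the rising branch has a related structure, but a single observation creates it. For (4) we need the lower tail of the smallest sample eigenvalue, which is studied in [8, 12]. The bounds of [12] require small-ball probabilities that vanish at small scales, and this fails on every Fortet–Mourier ball. Lemma B.2 supplies a bound that is uniform over the ball and sharp up to a constant factor.

Section 2 fixes notation. Section 3 gives an exact formula for the modulus of a bounded symmetric estimator, and Section 4 studies the underlying minimization problem. The main results are in Section 5 and are applied to the choice of penalty in Section 6. Section 7 lists what remains open. Appendix A contains auxiliary results and Appendix B contains the proofs.

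## 2 Basic notation

We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite symmetric matrices, $\preceq$ for the semidefinite order, and $\sigma(A)$ for the smallest eigenvalue of $A$. The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$, and $\langle A,B\rangle:=\operatorname{tr}(A^{\mathsf T}B)$. The spectral norm is $\|\cdot\|_2$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The vector $e_1$ is the first coordinate vector and $\mathbf 1$ is the all-ones vector.

Let $\omega(x):=\max\{1,\|x\|\}$ and $L_2(x,y):=\max\{\omega(x),\omega(y)\}$. Let $\mathcal F_2$ be the class of functions $\psi:\mathbb R^n\to\mathbb R$ with $|\psi(x)-\psi(y)|\le L_2(x,y)\|x-y\|$ for all $x,y$. On the set $\mathscr P_2(\mathbb R^n)$ of laws with finite second moment,

$$
\mathsf d_2(P,Q):=\sup_{\psi\in\mathcal F_2}\Big|\int\psi\,{\rm d}(P-Q)\Big|.
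$$

The metric $\mathsf d_{\rm K}$ is defined in the same way with $1$-Lipschitz test functions, using the Frobenius norm for matrices. The balls $\mathcal B(P_0,r)$ are convex. The constants $c,C>0$ may change from line to line.

## 3 An exact criterion for the stability of general estimators

Let $T$ be a bounded Borel map from $(\mathbb R^n)^N$ to a finite-dimensional normed space, symmetric in its $N$ arguments. Define $K(T;P_0,r)$ by (2) with $T$ in place of $\widetilde S_N$. Let $\nu_{Q,x}$ be the law of $T(x,\xi^2,\dots,\xi^N)$ under $\mathbb P^Q$.

**Theorem 3.1.** *For every $P_0\in\mathscr P_2(\mathbb R^n)$ and $r>0$,*

$$
K(T;P_0,r)=N\sup_{Q\in\mathcal B(P_0,r)}\ \sup_{x\ne y}\frac{\mathsf d_{\rm K}(\nu_{Q,x},\nu_{Q,y})}{L_2(x,y)\|x-y\|}.
$$

The inequality "$\le$" is a variant of the replacement argument in [4, Lemma 1] and [2, Theorem 3.1]. The reverse inequality yields our lower bounds. Note that the radius restricts the law of $N-1$ observations, but not the position of the remaining one.

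## 4 The minimization problem behind the estimator

For $\Sigma\in\mathbb S^n_+$ and $\lambda>0$, the function $S\mapsto\langle\Sigma,S\rangle-\log\det S+\lambda\|S\|_1$ has a unique minimizer $S=S^*(\Sigma)$ on $\mathbb S^n_{++}$ [2, Proposition 4.1]. It is characterized by

$$
S^{-1}=\Sigma+\lambda Z,\qquad \|Z\|_\infty\le1,\qquad Z_{ij}=\operatorname{sgn}S_{ij}\ \text{ if }S_{ij}\ne0. \tag{6}
$$

Let $S'=S^*(\Sigma')$ have subgradient $Z'$. Since $\langle Z-Z',S-S'\rangle\ge0$, we have the standard monotonicity inequality

$$
\|S^{-1/2}(S-S')S'^{-1/2}\|^2=\langle S'^{-1}-S^{-1},S-S'\rangle\le\langle\Sigma'-\Sigma,S-S'\rangle. \tag{7}
$$

By Cauchy–Schwarz, the norm on the left is at most $\|S^{1/2}(\Sigma-\Sigma')S'^{1/2}\|$. Hence

$$
\|S-S'\|\le(\|S\|_2\|S'\|_2)^{1/2}\,\|S^{1/2}(\Sigma-\Sigma')S'^{1/2}\|. \tag{8}
$$

### 4.1 Dependence of the minimizer on one observation

**Proposition 4.1.** *Let $A\in\mathbb S^n_+$ and $S_x:=S^*(A+xx^{\mathsf T}/N)$. For all $x,y\in\mathbb R^n$:*

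*(a) $\operatorname{tr}S_x\le n/(\lambda+\sigma(A))$ and $x^{\mathsf T}S_xx\le\min\{nN,\ x^{\mathsf T}S_0x\}$.*

*(b) $N\|S_x-S_y\|\le G(A)\,L_2(x,y)\|x-y\|$, where*
$$G(A):=2\min\{nN,\|S_0\|_2\}^{1/2}\sup_z\|S_z\|_2^{3/2}.$$

*(c) If $y=\sqrt{Nt}\,e_1$ with $t>0$, then*
$$(S_0-S_y)_{11}\ge\frac{t}{(A_{11}+\lambda)(A_{11}+\lambda+t)}.$$

### 4.2 Size of the minimizer

The trace bound above refines the bound $n/\lambda$ of [1, 2], but it is too crude in growing dimension. We use two other bounds. The first is a duality gap estimate.

**Proposition 4.2.** *(a) Let $\Sigma\in\mathbb S^n_+$ and $W\in\mathbb S^n_{++}$ satisfy $\|W-\Sigma\|_\infty\le\lambda$. Then*
$$S^*(\Sigma)\preceq(2+2g)W^{-1},\qquad g:=\langle\Sigma-W,W^{-1}\rangle+\lambda\|W^{-1}\|_1.$$

*(b) For $A\in\mathbb S^n_{++}$ we have $\|S^*(A)\|_2\le(1+\|A^{1/2}-I\|)^2/\min\{1,\sigma(A)\}$.*

### 4.3 A star that collapses

The following example causes the rising branch in (5).

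**Proposition 4.3.** *There are absolute constants $M,c_1>0$ with the following property. Let $n\ge2$, $\lambda\in(0,1]$ and $\eta\ge0$ satisfy*
$$\zeta:=\frac{M(1+n\eta)}{n\lambda}\le\frac12 .$$
*Put $a:=\sqrt{2\lambda}$, $b_\pm:=a+\sqrt{1+2\lambda}\pm\zeta$ and $u_\pm:=(b_\pm,a,\dots,a)^{\mathsf T}$. If $\Sigma_\pm\in\mathbb S^n_+$ satisfy $\|\Sigma_\pm-I-u_\pm u_\pm^{\mathsf T}\|_\infty\le\eta$, then*
$$S^*(\Sigma_+)_{11}-S^*(\Sigma_-)_{11}\ge c_1n\lambda .$$

At $\Sigma_+$ the selected graph is a star centered at the first variable. Each of its $n-1$ edges adds a term of order $\lambda$ to the precision of the center. Lowering one coordinate of $u_+$ by $2\zeta$ destroys most of this precision. The tolerance $\eta$ will absorb the sampling error of the other observations.

## 5 The stability modulus of $\widetilde S_N$

We begin with fixed dimension. No assumption is made on $P_0$ beyond a second moment.

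**Theorem 5.1.** *Let $P_0\in\mathscr P_2(\mathbb R^n)$ and $r>0$, and define $\theta$ by (3). There are $c,C>0$, depending only on $n,P_0,r$, such that for all $N\ge1$ and $\lambda\in(0,1]$,*

$$
c\le\frac{K_{N,\lambda}(P_0,r)}{1+\theta^N\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}}\le C .
$$

In particular, as $\lambda\to0$, the order $\lambda^{-2}$ in (1) is attained on a ball exactly when $\theta=1$ and $N\lambda$ stays bounded away from zero.

In the next three theorems, $n\ge2$, $\lambda\in(0,1]$, $w:=r/\sqrt n$, and $c,C>0$ are absolute constants.

**Theorem 5.2.** *(i) If $0<w\le1$, then $K_{N,\lambda}(\gamma,r)\ge\max\{1/9,\ (w/9)^{N/2}\lambda^{-3/2}\}$.*

*(ii) If $\lambda\ge C\max\{1/n,\sqrt{(\log n)/N}\}$, then for every $r>0$,*

$$
K_{N,\lambda}(\gamma,r)\ge\frac{c\,(n\lambda)^{3/2}}{1+n\sqrt{(\log n)/N}} .
$$

*The bound in (ii) also holds for the centered estimator $\widehat S_N$.*

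Part (ii) compares the two laws $(1-\varepsilon)\gamma+\varepsilon\delta_{\sqrt Nu_\pm}$ for small $\varepsilon$. Each contains a rare outlier of norm about $\sqrt{Nn\lambda}$, and the two outliers differ in one coordinate.

**Theorem 5.3.** *Let $N\ge Cn$ and $0<w\le c$. Suppose that either (a) $\lambda\le c/n$, or (b) $N\ge n^2$ and $r\le1$. Then*

$$
K_{N,\lambda}(\gamma,r)\le C(1+n\lambda)^{3/2}+(Cw)^{(N-n)/2}\lambda^{-3/2}.
$$

For large samples, the lower and upper bounds match.

**Theorem 5.4.** *If $N\ge Cn^2\log n$ and $e^{-N/n}\le r\le c$, then (5) holds.*

**Remark 5.1.** Let $\Sigma_Q:=\int xx^{\mathsf T}{\rm d}Q$. Since $x\mapsto x^{\mathsf T}Bx/2$ lies in $\mathcal F_2$ for symmetric $B$ with $\|B\|\le1$, we have $\|\Sigma_P-\Sigma_Q\|\le2\mathsf d_2(P,Q)$. On $\mathcal B(\gamma,1/4)$, Proposition 4.2(b) therefore gives $\|S^*(\Sigma_Q)\|_2\le9/2$. By (8), the population functional $Q\mapsto S^*(\Sigma_Q)$ is $41$-Lipschitz on this ball for every $n$ and $\lambda$. So both branches of (5) are properties of the sampling distribution, even though the rising one persists as $N\to\infty$.

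## 6 Applications to the choice of the penalty

### 6.1 Stability together with consistency

For fixed $\lambda$ the estimator converges to $S^*(\Sigma_P)$ rather than to $\Sigma_P^{-1}$. For $n=1$, for example, the limit is $1/(\Sigma_P+\lambda)$. The convergence bounds in [2, Theorem 5.3] should be read with this penalized target, which is the one used in their proof. Theorem 5.1 shows exactly how fast the penalty may vanish without loss of stability.

**Corollary 6.1.** *Let $P_0\in\mathscr P_2(\mathbb R^n)$ and $0<r<\sigma(\Sigma_{P_0})/2$. Then $\theta<1$, and for any sequence $\lambda_N\in(0,1]$,*

$$
\sup_NK_{N,\lambda_N}(P_0,r)<\infty\iff\inf_N\frac{\lambda_N}{N^{1/3}\theta^{2N/3}}>0 .
$$

*If this holds and $\lambda_N\to0$, then there are $C<\infty$ and $\varepsilon_N\to0$ such that*

$$
\mathsf d_{\rm K}\big(\mathbb P^Q\circ\widetilde S_N^{-1},\delta_{\Sigma_{P_0}^{-1}}\big)\le C\,\mathsf d_2(P_0,Q)+\varepsilon_N\qquad\text{for all }N\text{ and }Q\in\mathcal B(P_0,r).
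$$

### 6.2 Stability together with sparsity

For graph selection one usually takes $\lambda=a\sqrt{(\log n)/N}$ with a large constant $a$ [14]. Under $\gamma$, this choice recovers the empty graph with high probability from order $\log n$ observations. Stability needs far more.

**Corollary 6.2.** *There are absolute constants $c,C>0$ such that the following holds for fixed $a\ge C$ and $r\in(0,c]$. Let $(N_n)_{n\ge2}$ be sample sizes with $\lambda_n:=a\sqrt{(\log n)/N_n}\le1$. Then*

$$
\sup_nK_{N_n,\lambda_n}(\gamma,r)<\infty\iff\inf_n\frac{N_n}{n^2\log n}>0 .
$$

*In contrast, the penalty $\lambda=c/N$ gives $K_{N,\lambda}(\gamma,r)\le C$ whenever $N\ge Cn$.*

## 7 Concluding remarks

Near a nonsingular model in fixed dimension, the factor $\lambda^{-2}$ in (1) can be replaced by a constant down to an exponentially small threshold, and no further. The dependence on the dimension cannot be removed, even on arbitrarily small balls around the standard Gaussian law. The constants in the latter statement are large and we have not optimized them. It does not conflict with the simulations for the precision matrix in [2], which use Gaussian contaminations.

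Two questions remain open. First, we do not know whether Theorem 5.2(ii) is sharp when $N$ is much smaller than $n^2\log n$. Second, for the centered estimator we have proved only that lower bound. We expect Theorem 5.1 to hold for it with affine hyperplanes in (3).

## Appendix A. Auxiliary results

### A.1 The Fortet–Mourier metric as a transport cost

Let $\rho(x,y):=\sup_{\psi\in\mathcal F_2}|\psi(x)-\psi(y)|$. This is the reduced cost familiar from scenario reduction [7].

**Lemma A.1.** *We have $\frac18L_2(x,y)\|x-y\|\le\rho(x,y)\le L_2(x,y)\|x-y\|$. Moreover, $\mathsf d_2(P,Q)=\min\mathbb E\rho(X,Y)$, where the minimum is over all couplings of $P$ and $Q$.*

*Proof.* The upper bound is clear. For the lower bound, let $\|x\|\ge\|y\|$ and
$$\psi(z):=\tfrac12\omega(x)\min\{\|z-x\|,\|x-y\|/4\}.$$
If $\psi(z)\ne\psi(z')$, then one of $z,z'$ is within $\|x\|/2$ of $x$, so $L_2(z,z')\ge\omega(x)/2$. Thus $\psi\in\mathcal F_2$, and $\psi(y)-\psi(x)$ is the claimed lower bound.

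It follows that $\rho$ is a complete metric inducing the usual topology. Its $1$-Lipschitz functions are exactly $\mathcal F_2$. The last claim is therefore the Kantorovich–Rubinstein theorem [15, Theorem 5.10]. ∎

### A.2 The smallest sample eigenvalue

From now on,
$$A_N:=\frac1N\sum_{i=2}^N\xi^i{\xi^i}^{\mathsf T},\qquad\sigma_N:=\sigma(A_N).$$
For a unit vector $u$, let $H(u,t):=\{x:|u^{\mathsf T}x|\le t\}$. Given $Q$, put $q(t):=\sup_uQ(H(u,t))$. For each $J\subseteq\{2,\dots,N\}$ with $|J|=n-1$, let $v_J$ be a unit vector orthogonal to $(\xi^i)_{i\in J}$, chosen as a measurable function of these points.

**Lemma A.2.** *Let $N\ge n+2$.*

*(a) If $q(t)\le1-2\varepsilon$ with $\varepsilon>0$, then*
$$\mathbb P^Q(\sigma_N<\varepsilon t^2/2)\le8\Big(\frac{eN}{n+1}\Big)^{2(n+1)}e^{-(N-1)\varepsilon^2/32}.$$

*(b) If $\sigma_N\le s$, then for some $J$ all of $\xi^2,\dots,\xi^N$ lie in $H(v_J,n\sqrt{Ns})$. Consequently,*
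$$\mathbb P^Q(\sigma_N\le s)\le\binom{N-1}{n-1}q(n\sqrt{Ns})^{N-n}.$$

Part (a) is the small-ball method of [8]. Part (b) uses Auerbach's choice of a basis of maximal volume.

*Proof.* (a) Consider a class of sets with $m$-th shatter coefficient $s_m$. The Vapnik–Chervonenkis inequality [3, Theorem 12.5] states that the empirical measure of $m$ points deviates from $Q$ by more than $\varepsilon$ on this class with probability at most $8s_me^{-m\varepsilon^2/32}$. A slab is an intersection of two half-spaces, so Sauer's lemma gives $s_{N-1}\le(eN/(n+1))^{2(n+1)}$. Outside the exceptional event, every $H(u,t)$ misses at least $\varepsilon(N-1)$ points. Then $u^{\mathsf T}A_Nu\ge\varepsilon t^2/2$.

(b) There is a unit vector $u$ with $|u^{\mathsf T}\xi^i|\le\sqrt{Ns}$ for all $i\ge2$. If the points do not span $\mathbb R^n$, let $J$ contain the indices of a basis of their span.

Otherwise, let $\pi$ be the projection onto $u^\perp$, and choose $J$ to maximize the volume spanned by $(\pi\xi^i)_{i\in J}$. By Cramer's rule, each $\pi\xi^j$ equals $\sum_{i\in J}c_i\pi\xi^i$ with $|c_i|\le1$. So $\xi^j-\sum_{i\in J}c_i\xi^i$ is parallel to $u$ and has length at most $n\sqrt{Ns}$. This proves the first claim. The second follows by conditioning on $(\xi^i)_{i\in J}$ and summing over $J$. ∎

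## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Call the left side $K$ and the right side $K'$. Fix a $1$-Lipschitz function $f$ and put $\psi_Q(x):=\int f\,{\rm d}\nu_{Q,x}$.

For $P,Q$ in the ball, the mixtures $Q_t:=(1-t)P+tQ$ also lie in it. By symmetry of $T$,
$$\Big|\frac{\rm d}{{\rm d}t}\int f(T)\,{\rm d}Q_t^{\otimes N}\Big|=N\Big|\int\psi_{Q_t}\,{\rm d}(Q-P)\Big|\le K'\,\mathsf d_2(P,Q).$$
Integrating over $t$ gives $K\le K'$.

Conversely, let $\mathsf d_2(P_0,Q)<r$ and $Q_x:=(1-\varepsilon)Q+\varepsilon\delta_x$. For fixed $x,y$ and small $\varepsilon$, both $Q_x$ and $Q_y$ lie in the ball, and $\mathsf d_2(Q_x,Q_y)\le\varepsilon L_2(x,y)\|x-y\|$. Since $T$ is bounded,
$$\int f(T)\,{\rm d}(Q_x^{\otimes N}-Q_y^{\otimes N})=N\varepsilon\big(\psi_Q(x)-\psi_Q(y)\big)+O(\varepsilon^2).$$
Letting $\varepsilon\downarrow0$ gives $N|\psi_Q(x)-\psi_Q(y)|\le K\,L_2(x,y)\|x-y\|$. If $\mathsf d_2(P_0,Q)=r$, apply this to $(1-t)Q+tP_0$ and let $t\downarrow0$. Hence $K'\le K$. ∎

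### B.2 Proof of Proposition 4.1

(a) Pairing (6) with $S$ gives $\langle\Sigma,S\rangle+\lambda\|S\|_1=n$. Therefore
$$(\sigma(A)+\lambda)\operatorname{tr}S_x+x^{\mathsf T}S_xx/N\le n.$$
Also, (7) gives $x^{\mathsf T}(S_0-S_x)x\ge0$.

(b) Insert $xx^{\mathsf T}-yy^{\mathsf T}=x(x-y)^{\mathsf T}+(x-y)y^{\mathsf T}$ into (8). This gives
$$N\|S_x-S_y\|\le\big(\|S_x^{1/2}x\|+\|S_y^{1/2}y\|\big)\,\|x-y\|\,\sup_z\|S_z\|_2^{3/2}.$$
By (a), $\|S_x^{1/2}x\|\le\min\{nN,\|S_0\|_2\}^{1/2}\omega(x)$, and likewise for $y$.

(c) Let $B:=S_0^{-1/2}(S_0-S_y)S_y^{-1/2}$, so that $S_y^{-1}-S_0^{-1}=S_0^{-1/2}BS_y^{-1/2}$. By (6), $(S_0^{-1})_{11}=A_{11}+\lambda$ and $(S_y^{-1})_{11}=A_{11}+\lambda+t$. Taking the $(1,1)$ entry gives
$$t^2\le(A_{11}+\lambda)(A_{11}+\lambda+t)\|B\|^2.$$
By (7), $\|B\|^2\le t(S_0-S_y)_{11}$. ∎

### B.3 Proof of Proposition 4.2

(a) Let $S=S^*(\Sigma)$. Comparing the objective values at $S$ and $W^{-1}$ gives
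$$\langle W,S\rangle-\log\det S\le\langle\Sigma,S\rangle-\log\det S+\lambda\|S\|_1\le n+\log\det W+g.$$
So the eigenvalues $\mu_i$ of $W^{1/2}SW^{1/2}$ satisfy $\sum_i(\mu_i-\log\mu_i-1)\le g$. Each summand is nonnegative and at least $\mu_i/2-1$. Hence $\mu_i\le2+2g$ for all $i$.

(b) Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $(1+\lambda)S^*(A)$, with orthonormal eigenvectors $v_i$. Put $a_i:=v_i^{\mathsf T}Av_i$ and $b_i:=(a_i+\lambda)/(1+\lambda)$. Note that $b_i$ lies between $a_i$ and $1$.

Apply (7) with $\Sigma=A$, $\Sigma'=I$ and $S'=I/(1+\lambda)$. It gives $\sum_i(s_i-1)^2/s_i\le\sum_i(1-b_i)(s_i-1)$. This rearranges to the first inequality in
$$\sum_i\big(\sqrt{b_is_i}-s_i^{-1/2}\big)^2\le\sum_i(1-\sqrt{b_i})^2\le\sum_i\big(1-\|A^{1/2}v_i\|\big)^2\le\|A^{1/2}-I\|^2 .$$
If $s_1\ge1$, then $\sqrt{b_1s_1}\le1+\|A^{1/2}-I\|$, and $b_1\ge\min\{1,\sigma(A)\}$ gives the claim. If $s_1<1$, the claim is trivial. ∎

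### B.4 Proof of Proposition 4.3

We have $\eta\le\lambda\zeta/M$, $1/\zeta\le n/M$ and $a\le b_\pm\le4$. The constants in the $O(\eta)$ terms below are absolute and independent of $M$, and we take $M$ large. Define
$$D(\ell,b):=(a^2-\ell)(1+b^2+\ell)-(ab-\ell)^2=(1+2\ell)(a^2-\ell)-\ell(b-a)^2 .$$
Then $D(\lambda,b_\pm)=\mp\lambda\zeta\,(2\sqrt{1+2\lambda}\pm\zeta)$, so
$$-4\lambda\zeta\le D(\lambda,b_+)\le-2\lambda\zeta,\qquad D(\lambda,b_-)\ge\lambda\zeta. \tag{9}$$

*Step 1: the star.* Write $\Sigma=\Sigma_+$. Define a symmetric matrix $W$ by
$$W_{jj}:=\Sigma_{jj}+\lambda\ \ (j\ge1),\qquad W_{1j}:=\Sigma_{1j}-\lambda\ \ (j\ge2),\qquad W_{ij}:=\frac{W_{1i}W_{1j}}{W_{11}}\ \ (i,j\ge2,\ i\ne j).$$
For all $i,j\ge2$, including $i=j$, (9) and $2\le1+b_+^2+\lambda\le18$ give
$$\frac{W_{1i}W_{1j}}{W_{11}}=\lambda-\frac{D(\lambda,b_+)}{1+b_+^2+\lambda}+O(\eta)\in[\lambda+\eta,\ 3\lambda-\eta].$$
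For distinct $i,j\ge2$ we have $|\Sigma_{ij}-2\lambda|\le\eta$. Hence $\|W-\Sigma\|_\infty\le\lambda$.

The Schur complement of $W_{11}$ in $W$ is diagonal, with entries $d_j:=W_{jj}-W_{1j}^2/W_{11}\in[1,3]$. So $W$ is positive definite, and $(W^{-1})_{ij}=0$ for distinct $i,j\ge2$. Moreover, $W_{1j}\ge a$ and $W_{11}\le19$. Thus $\beta_j:=W_{1j}/W_{11}\ge a/19$ and $(W^{-1})_{1j}=-\beta_j/d_j<0$.

Therefore $W^{-1}$ satisfies (6), and
$$S^*(\Sigma_+)_{11}=\frac1{W_{11}}+\sum_{j\ge2}\frac{\beta_j^2}{d_j}\ge\frac{n\lambda}{1083}.$$

*Step 2: the collapse.* Let $\ell:=\lambda-\eta$ and $E:=2I-\mathbf 1\mathbf 1^{\mathsf T}$. Now put $W:=I+u_-u_-^{\mathsf T}+\ell E$. Then $\|W-\Sigma_-\|_\infty\le\lambda$, and
$$W=\operatorname{diag}(d,1+2\ell,\dots,1+2\ell)+vv^{\mathsf T}.$$
Here $v_j=\sqrt{a^2-\ell}$ for $j\ge2$ and $v_1=(ab_--\ell)/v_2>0$. By (9),
$$d=\frac{D(\ell,b_-)}{a^2-\ell}\ge\frac{\lambda\zeta-O(\eta)}{2\lambda}\ge\frac\zeta4 .$$

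So $W$ is positive definite. By the Sherman–Morrison formula, $V:=W^{-1}$ has negative off-diagonal entries, $V_{11}\le4/\zeta$, and $V_{jj}\le1$ for $j\ge2$. Hence
$$\|V\|_1=\langle E,V\rangle\le2\operatorname{tr}V\le4n.$$
The gap in Proposition 4.2(a) satisfies $g\le(\eta-\ell+\lambda)\|V\|_1\le8n\eta$. Consequently,
$$S^*(\Sigma_-)_{11}\le(2+16n\eta)\frac4\zeta\le\frac{64\,n\lambda}{M}.$$
For large $M$, this is at most half the bound in Step 1. ∎

### B.5 Proof of Theorem 5.1

Constants in this subsection depend only on $n,P_0,r$. Write $K=K_{N,\lambda}(P_0,r)$ and $\mathcal B=\mathcal B(P_0,r)$. The upper bound rests on two lemmas.

**Lemma B.1.** *Suppose that $\theta<1$. There are $C,s>0$ and $\theta'<\theta$ such that every $Q\in\mathcal B$ satisfies:*

*(i) $\int\omega^2\,{\rm d}Q\le C$;*

*(ii) $q(t)\le\theta(1+Ct)$ for all $t\ge0$;*

*(iii) $Q(\operatorname{dist}(\cdot,F)\le s)\le\theta'$ for every linear subspace $F$ of codimension at least $2$.*

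*Proof.* Part (i) holds because $\|\cdot\|^2/2\in\mathcal F_2$.

Let $\theta_j$ be the supremum of $Q(F)$ over $Q\in\mathcal B$ and subspaces $F$ of codimension $j$, so $\theta_1=\theta$. Given such $Q$ and $F$, project onto $F$ all mass within distance $t$ of it. By (i) and Lemma A.1, the resulting law $Q'$ satisfies $\mathsf d_2(P_0,Q')\le r+Ct$. Its mixture with $P_0$, with weight $r/(r+Ct)$ on $Q'$, lies in $\mathcal B$. Therefore
$$Q(\operatorname{dist}(\cdot,F)\le t)\le\theta_j(1+Ct/r).$$
This proves (ii), and reduces (iii) to showing $\theta_2<\theta$ when $n\ge2$.

Let $F$ have codimension $2$, and let $(X,Y)$ be an optimal coupling of $P_0$ and $Q\in\mathcal B$. Let $v$ be independent of $(X,Y)$ and uniform on the unit circle of $F^\perp$. Let $X_v$ be the projection of $X$ onto $v^\perp$. On $\{Y\in F\}$ we have $|v^{\mathsf T}X|\le|\cos\phi|\,\|X-Y\|$, where the angle $\phi$ is uniform given $(X,Y)$. On this event, Lemma A.1 gives
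$$\rho(X,X_v)\le8|\cos\phi|\,\rho(X,Y).$$

On $\{Y\in F\}$, let $Y_v$ be whichever of $Y$ and $X_v$ is $\rho$-closer to $X$. Elsewhere put $Y_v:=X$. Then $\mathbb E\rho(X,Y_v)\le\beta r$, where $\beta:=\mathbb E\min\{1,8|\cos\phi|\}<1$. So for some fixed $v$, the law $Q'$ of $Y_v$ satisfies
$$\mathsf d_2(P_0,Q')\le\beta r,\qquad Q'(v^\perp)\ge Q(F).$$

With $\alpha:=(1-\beta)r/(r+\mathsf d_2(P_0,\delta_0))$, the law $(1-\alpha)Q'+\alpha\delta_0$ lies in $\mathcal B$. Hence
$$\theta\ge(1-\alpha)Q(F)+\alpha\ge Q(F)+\alpha(1-\theta).$$
Thus $\theta_2\le\theta-\alpha(1-\theta)<\theta$. ∎

**Lemma B.2.** *If $\theta<1$, then $\mathbb P^Q(\sigma_N\le N^{-4})\le C\theta^N$ for all $N$ and all $Q\in\mathcal B$.*

*Proof.* We may assume that $N\ge n+2$. For $n=1$, the claim follows from Lemmas A.2(b) and B.1(ii).

For $n\ge2$, put $\tau:=nN^{-3/2}$ and $\kappa:=(\theta-\theta')/3$. Call a unit vector $v$ *heavy* if $Q(H(v,\tau))>\theta-\kappa$. If $\sigma_N\le N^{-4}$, then by Lemma A.2(b) all of $\xi^2,\dots,\xi^N$ lie in some $H(v_J,\tau)$. The probability that this happens for some $v_J$ that is not heavy is at most
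$$\binom{N-1}{n-1}(\theta-\kappa)^{N-n}\le C\theta^N.$$
Let $\mathcal E$ be the event that it happens for some heavy $v_J$. On $\mathcal E$, let $v$ be the first such vector in a fixed ordering of the sets $J$.

To avoid a union bound over $J$, we recover $v$ from a second sample. Draw $z^1,\dots,z^{n-1}$ from $Q$, independently of each other and of the $\xi^i$. Let $v'$ be a unit vector orthogonal to them, chosen as a measurable function of these points alone. By Lemma B.1(i), there is a constant $R$ with $Q(\|x\|>R)\le\kappa$.

Condition on an outcome in $\mathcal E$. Consider the event that, for every $k$,
$$z^k\in H(v,\tau),\qquad\|z^k\|\le R,\qquad\operatorname{dist}\big(z^k,\operatorname{span}(z^1,\dots,z^{k-1})\big)>s .$$
By Lemma B.1(iii), each step has conditional probability at least $\theta-2\kappa-\theta'=\kappa$. So this event has probability at least $\kappa^{n-1}$.

When it occurs, consider the matrix with rows $z^k$. Its $n-1$ singular values have product at least $s^{n-1}$, and each is at most $\sqrt nR$. Thus each is at least $c$. The matrix maps $v$ to a vector of norm at most $\sqrt n\tau$, and its kernel is $\mathbb Rv'$. Hence $\min_\pm\|v\pm v'\|\le C\tau$, and
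$$H(v,\tau)\subseteq U(v'):=H(v',C/N)\cup\{x:\|x\|>\sqrt N\}.$$

By Lemma B.1(i) and (ii), $Q(U(v'))\le\theta(1+C/N)$ for every unit vector $v'$. Since $v'$ is independent of the $\xi^i$,
$$\kappa^{n-1}\,\mathbb P^Q(\mathcal E)\le\mathbb P\big(\xi^2,\dots,\xi^N\in U(v')\big)\le\big(\theta(1+C/N)\big)^{N-1}\le C\theta^N .$$
This proves the lemma. ∎

*Upper bound.* Theorem 3.1 and Proposition 4.1(a) and (b) give
$$K\le\sup_{Q\in\mathcal B}\mathbb E^QG(A_N),\qquad G(A_N)\le2n^2\min\big\{\sqrt N(\lambda+\sigma_N)^{-3/2},(\lambda+\sigma_N)^{-2}\big\}. \tag{10}$$
This settles the case $\theta=1$, and also the case of bounded $N$.

Let $\theta<1$ and let $N$ be large. By Lemmas B.1(ii) and A.2(a), there is $t_0>0$ with $\mathbb P^Q(\sigma_N<t_0)\le Ce^{-cN}$ for all $Q\in\mathcal B$. Split the expectation in (10) at $\sigma_N=t_0$ and $\sigma_N=N^{-4}$. Lemma B.2 gives
$$K\le Ct_0^{-2}+CN^8e^{-cN}+C\theta^N\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}.$$

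*Lower bound.* We apply Theorem 3.1 twice, with $x=0$ and with $A=A_N$ in Proposition 4.1.

First take $Q=P_0$, $y=e_1$ and the test function $S\mapsto S_{11}$. Proposition 4.1(c) with $t=1/N$ and Jensen's inequality give
$$K\ge\mathbb E^{P_0}\big((A_N)_{11}+2\big)^{-2}\ge\Big(2+\int x_1^2\,{\rm d}P_0\Big)^{-2}. \tag{11}$$

Next take any $Q\in\mathcal B$, a unit vector $u$, the test function $S\mapsto u^{\mathsf T}Su$, and $y=hu$ with $h:=n\sqrt{2N\lambda}$. By Proposition 4.1(a), every sample satisfies
$$u^{\mathsf T}S_yu\le\min\{u^{\mathsf T}S_0u,\ 1/(2n\lambda)\}.$$
If $\xi^2,\dots,\xi^N\in u^\perp$, then (6) gives $u^{\mathsf T}S_0^{-1}u\le n\lambda$, so $u^{\mathsf T}S_0u\ge1/(n\lambda)$. Hence
$$K\ge\frac{N\,Q(u^\perp)^{N-1}}{2n\lambda\max\{h,h^2\}}\ge\frac{Q(u^\perp)^{N-1}}{4n^3}\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}.$$
Take the supremum over $Q$ and $u$, and combine with (11). ∎

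### B.6 Proof of Theorem 5.2

From here on, constants are absolute unless stated otherwise.

(i) The bound $1/9$ is (11). For the other bound, let $\tau:=\sqrt{w/2}$. Obtain $Q$ from $\gamma$ by projecting $H(e_1,\tau)$ onto $e_1^\perp$. Since $2\tau/3\le\gamma(H(e_1,\tau))\le\tau$, we have
$$\mathsf d_2(\gamma,Q)\le\tau^2(1+\sqrt{n-1})\le r,\qquad Q(e_1^\perp)\ge\sqrt w/3.$$
Take $y=\sqrt{N\lambda}\,e_1$. By Proposition 4.1(c), $(S_0-S_y)_{11}$ is always nonnegative, and it is at least $1/(2\lambda)$ when $(A_N)_{11}=0$. Theorem 3.1 gives
$$K_{N,\lambda}(\gamma,r)\ge\tfrac12(\sqrt w/3)^{N-1}\min\{\sqrt N\lambda^{-3/2},\lambda^{-2}\}\ge(w/9)^{N/2}\lambda^{-3/2}.$$

(ii) Put $\eta:=C_0\sqrt{(\log n)/N}$ with $C_0$ large. Then choose the constant $C$ in the hypothesis so large that $\eta\le1$ and that $\zeta\le1/2$ in Proposition 4.3. By Bernstein's inequality and a union bound, with $\mathbb P^\gamma$-probability at least $1-n^{-2}$,
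$$\|A_N-I\|_\infty\le\eta/2,\qquad\Big\|\frac1N\sum_{i=2}^N\xi^i\Big\|_\infty\le\eta/4 .$$

Let the first observation be $x_\pm:=\sqrt Nu_\pm$, so that $\widetilde\Sigma_N=A_N+u_\pm u_\pm^{\mathsf T}$. On the above event, the entries of the sample mean have absolute value at most $4/\sqrt N+\eta/4\le\eta/2$. Centering therefore changes each matrix entry by at most $\eta/2$. So Proposition 4.3 applies to both estimators.

Off this event, the $(1,1)$ entry of either estimator lies in $[0,n/\lambda]$. Since $n\lambda\ge C$, testing with $S\mapsto S_{11}$ gives
$$\mathsf d_{\rm K}(\nu_{\gamma,x_+},\nu_{\gamma,x_-})\ge\tfrac34c_1n\lambda-\frac1{n\lambda}\ge\tfrac12c_1n\lambda.$$
Finally, $\|x_+-x_-\|=2\zeta\sqrt N$ and $L_2(x_+,x_-)\le\sqrt{N(16+2n\lambda)}\le2\sqrt{Nn\lambda}$. By Theorem 3.1, the modulus is at least
$$\frac{c_1\sqrt{n\lambda}}{8\zeta}=\frac{c_1(n\lambda)^{3/2}}{8M(1+n\eta)} .$$
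This proves (ii). ∎

### B.7 Proof of Theorem 5.3

Fix $Q\in\mathcal B(\gamma,r)$ and an optimal coupling $(X,Y)$ of $\gamma$ and $Q$. By (10), it suffices to bound $\mathbb E^QG(A_N)$.

*Step 1: slabs.* We show that
$$q(t)\le t+8\sqrt w. \tag{12}$$
Let $u$ be a unit vector, and let $X_\perp$ be the projection of $X$ onto $u^\perp$. It is independent of $u^{\mathsf T}X$. We have $\mathbb E[\sqrt n/\omega(X_\perp)]\le2$. This is trivial for $n\le4$, and it follows from $\mathbb E\|X_\perp\|^{-2}=1/(n-3)$ for larger $n$.

By Markov's inequality, $\rho(X,Y)\le\sqrt{nw}/4$ outside an event of probability at most $4\sqrt w$. In that case Lemma A.1 gives $\|X-Y\|\le2\sqrt{nw}/\omega(X_\perp)$. Therefore
$$Q(H(u,t))\le4\sqrt w+\mathbb P\Big(|u^{\mathsf T}X|\le t+\frac{2\sqrt{nw}}{\omega(X_\perp)}\Big)\le t+8\sqrt w .$$

*Step 2: nearly singular samples.* Let $w\le2^{-10}$ and $t_0:=1/128$. By (12), Lemma A.2(a) applies with $t=\varepsilon=1/4$. For $N\ge Cn$ it gives $\mathbb P^Q(\sigma_N<t_0)\le e^{-cN}$. By (10),
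$$G(A_N)\le2N^{5/2}(\lambda+\sigma_N)^{-3/2}.$$
So the event $\{N^{-6}<\sigma_N<t_0\}$ contributes at most $C$ to $\mathbb E^QG(A_N)$.

For $s\le N^{-6}$ we have $n\sqrt{Ns}\le s^{1/4}$. Since $N\ge Cn$, Lemma A.2(b) and (12) give
$$\mathbb P^Q(\sigma_N\le s)\le4^Ns^{(N-n)/4}+p\le s^3+p,\qquad p:=4^N(64w)^{(N-n)/2}.$$
It follows that
$$\mathbb E^Q\big[(\lambda+\sigma_N)^{-3/2};\,\sigma_N\le N^{-6}\big]\le\int_0^\infty\tfrac32(\lambda+s)^{-5/2}\big(\min\{s,N^{-6}\}^3+p\big)\,{\rm d}s\le2N^{-9}+p\lambda^{-3/2}.$$
In total, the event $\{\sigma_N<t_0\}$ contributes at most $C+(Cw)^{(N-n)/2}\lambda^{-3/2}$.

*Step 3: the remaining samples, case (a).* Suppose that $\sigma_N\ge t_0$ and $n\lambda\le t_0/2$. Since $\|Z\|_2\le n$ in (6), we have $S_z^{-1}\succeq(t_0/2)I$ for every $z$. Hence $G(A_N)\le C$.

*Step 4: the remaining samples, case (b).* Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A_N^{1/2}$, and put
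$$B:=\|A_N^{1/2}-I\|,\qquad\Phi:=\sum_j\min\{1,(\alpha_j-1)^2\}.$$
On $\{\sigma_N\ge t_0\}$ we have $\|A_N^{-1}-I\|^2\le C\Phi$.

For $\Sigma=A_N+zz^{\mathsf T}/N$, the matrix $A_N^{-1}-\Sigma^{-1}$ has rank at most one and norm at most $1/t_0$. Therefore, uniformly in $z$,
$$\|\Sigma^{-1}\|_1\le n+n\|\Sigma^{-1}-I\|\le Cn(1+\Phi)^{1/2}.$$
Apply Proposition 4.2(a) with $W=\Sigma$ to $S_z$, and Proposition 4.2(b) to $S_0$. On $\{\sigma_N\ge t_0\}$ this gives
$$G(A_N)\le C(1+n\lambda)^{3/2}(1+\Phi)^{3/4}(1+B).$$
By Cauchy–Schwarz, it remains to show that $\mathbb EB^2\le C$ and $\mathbb E\Phi^2\le C$.

Take independent copies $(X^i,Y^i)$, $i=2,\dots,N$, of $(X,Y)$, with $\xi^i=Y^i$. Let $\mathbf X$ and $\mathbf Y$ have rows $X^i/\sqrt N$ and $Y^i/\sqrt N$. The $\alpha_j$ are the singular values of $\mathbf Y$.

Put $B_0:=\|(\mathbf X^{\mathsf T}\mathbf X)^{1/2}-I\|\le\|\mathbf X^{\mathsf T}\mathbf X-I\|$. Each entry of $\mathbf X^{\mathsf T}\mathbf X-I$ has fourth moment at most $C/N^2$. Thus
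$$\mathbb EB_0^4\le Cn^4/N^2\le C.$$
Lemma A.1 gives $\|x-y\|^2\le16\rho(x,y)$, so $\mathbb E\|\mathbf Y-\mathbf X\|^2\le16r\le16$.

Mirsky's inequality [11] states that the ordered vector of singular values is $1$-Lipschitz for the Frobenius norm. Hence $B\le B_0+\|\mathbf Y-\mathbf X\|$, and $\mathbb EB^2\le C$.

Since $Q$ need not have a fourth moment, we truncate in order to bound $\Phi$. Let $k$ be the number of indices with $\|Y^i-X^i\|^2>N$. Obtain $\mathbf Y'$ from $\mathbf Y$ by replacing these rows with the corresponding rows of $\mathbf X$. Then
$$k+\|\mathbf Y'-\mathbf X\|^2=V:=\sum_i\min\{1,\|Y^i-X^i\|^2/N\}.$$

The matrix $\mathbf Y-\mathbf Y'$ has rank at most $k$. By interlacing, the numbers of singular values of $\mathbf Y$ and $\mathbf Y'$ above any level differ by at most $k$. The function $\alpha\mapsto\min\{1,(\alpha-1)^2\}$ has total variation $2$ on $[0,\infty)$. Together with Mirsky's inequality, this gives
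$$\Phi\le2k+(B_0+\|\mathbf Y'-\mathbf X\|)^2\le2B_0^2+2V.$$
Finally, $V$ is a sum of independent $[0,1]$-valued variables with $\mathbb EV\le16$. So $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2\le C$, and $\mathbb E\Phi^2\le C$. ∎

### B.8 Proof of Theorem 5.4

The hypothesis gives $n\sqrt{(\log n)/N}\le1$. If $n\lambda$ exceeds a large constant, Theorem 5.2(ii) gives the lower bound $c(1+n\lambda)^{3/2}$. Otherwise this bound follows from the term $1/9$ in Theorem 5.2(i). Averaging it with the other term in Theorem 5.2(i) proves the left inequality in (5).

For the right inequality, use Theorem 5.3(b) and $w^{-n/2}\le e^{N/2}n^{n/4}\le e^N$. ∎

### B.9 Proof of Corollary 6.1

Constants here may depend on $n,P_0,r$ and the sequence $(\lambda_N)$.

For a unit vector $u$, the function $\psi_u(x):=\min\{(u^{\mathsf T}x)^2/2,R\}$ lies in $\mathcal F_2$. By Dini's theorem, $r':=\inf_u\int\psi_u\,{\rm d}P_0>r$ for large $R$. Every $Q\in\mathcal B(P_0,r)$ then satisfies $r'-R(1-Q(u^\perp))\le r$. Hence $\theta<1$.

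By Theorem 5.1, the modulus is bounded if and only if
$$\lambda_N\ge c\min\{N^{1/3}\theta^{2N/3},\theta^{N/2}\}$$
for some $c>0$ and all $N$. Since $N^{1/3}\theta^{2N/3}\le C\theta^{N/2}$, this is the stated condition.

For the last claim, the triangle inequality shows that it suffices to prove
$$\varepsilon_N:=\mathbb E^{P_0}\|\widetilde S_N-\Sigma_{P_0}^{-1}\|\to0.$$
By (6) and the law of large numbers, $\widetilde S_N\to\Sigma_{P_0}^{-1}$ in probability. By Proposition 4.1(a) and the splitting used after (10),
$$\mathbb E^{P_0}\|\widetilde S_N\|^{3/2}\le n^{3/2}\,\mathbb E^{P_0}(\lambda_N+\sigma_N)^{-3/2}\le C+C\theta^N\lambda_N^{-3/2}\le C.$$
Uniform integrability gives $\varepsilon_N\to0$. ∎

### B.10 Proof of Corollary 6.2

Suppose that $N_n/(n^2\log n)\to0$ along a subsequence. Then $n\lambda_n\to\infty$ along it, and Theorem 5.2(ii) bounds the modulus below by $c\sqrt{n\lambda_n}$, which diverges.

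For the upper bounds, take $r$ so small that $Cw\le1/2$ in Theorem 5.3. If $\inf_nN_n/(n^2\log n)>0$, then $n\lambda_n$ is bounded and Theorem 5.3(b) applies for all large $n$. Its second term is at most $2^{-N_n/4}N_n^{3/4}$, which is bounded. The finitely many remaining values of $n$ are covered by (1).

For $\lambda=c/N$ and $N\ge Cn$, Theorem 5.3(a) gives the bound $C+2^{-N/4}(N/c)^{3/2}$, which is at most an absolute constant. ∎

## References

[1] O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* 9 (2008), 485–516.

[2] R. Chen, H. Xu and H. Zähle. Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[4] S. Guo and H. Xu. Statistical robustness in utility preference robust optimization models. *Math. Program.* 190 (2021), 679–720.

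[5] F. R. Hampel. A general qualitative definition of robustness. *Ann. Math. Statist.* 42 (1971), 1887–1896.

[6] O. Heinävaara, J. Leppä-aho, J. Corander and A. Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

[7] H. Heitsch and W. Römisch. A note on scenario reduction for two-stage stochastic programs. *Oper. Res. Lett.* 35 (2007), 731–738.

[8] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* (2015), 12991–13008.

[9] G. Louvet, J. Raymaekers, G. Van Bever and I. Wilms. The influence function of graphical lasso estimators. arXiv:2209.07374.

[10] Z. Lyu, M. Kolar and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.

[11] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11 (1960), 50–59.

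[12] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754.

[13] V. Öllerer and C. Croux. Robust high-dimensional precision matrix estimation. arXiv:1501.01219.

[14] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5 (2011), 935–980.

[15] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[16] W. Wang, H. Xu and T. Ma. Quantitative statistical robustness for tail-dependent law invariant risk measures. *Quant. Finance* 21 (2021).
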